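\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{kor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{bsp}[theo]{Example}

\newcommand{\enc}{\mathsf{enc}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\Nat}{\mathbb{N}}

\title{Level mappings for nested induction and coinduction:\\
parity games in time $n^{O(\log n/\log\log n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the level mapping characterizations of Hitzler and Wendt, the least model
semantics and the Fitting semantics require levels to descend strictly, while
the well-founded semantics also admits weak descent. The general way to
combine the two kinds of descent is to nest induction and coinduction
according to priorities. We ask how expensive it is to reduce such nesting to
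strict descent alone. We show that a finite propositional program $P$ with
$n$ atoms and at most $d$ priorities, $d\geq 4$, can be translated in time
$\|P\|\cdot n^{O(\log d/\log\log d)}$ into a definite program under the least
model semantics, and that the translation remains correct when facts are
added. Consequently, parity games with $n$ vertices can be solved in
deterministic time $n^{O(\log n/\log\log n)}$. This is asymptotically below
the bound $n^{\Omega(\log n)}$ which holds, when the number of priorities is
unrestricted, for universal trees and strong separating automata. The proof
plays the level mappings of the two players against each other, and stores
most of the relevant priorities only through short fingerprints.
\end{abstract}

\tableofcontents

\section{Introduction}

A semantics for logic programs has to decide which circular arguments it
accepts. The least model semantics and the Fitting semantics \cite{Fit85}
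accept none. The well-founded semantics \cite{GRS91} accepts a circular
argument for falsity if it runs through positive dependencies only. Hitzler
and Wendt \cite{HW05} expressed these decisions in a common format. In each
case the intended model is characterized by the existence of a \emph{level
mapping}, and the semantics differ in whether levels must descend strictly or
only weakly along a dependency. They also observed that weak descent cannot
simply be allowed for truth and falsity together, since a greatest model then
need not exist. Among the tasks which they left open was to obtain properties
of a semantics, such as its computational complexity, from its level mapping
conditions.

Strict descent corresponds to induction, and weak descent to coinduction. The
established way of combining the two without conflict is to nest them. Each
atom receives a \emph{priority}, and a circular argument is accepted if the
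greatest priority which recurs in it is even. This is the semantics of the
Horn $\mu$-calculus \cite{CMNPW98}, and the same nesting underlies fixpoint
definitions \cite{HDD10} and nested justification systems \cite{DBS15}. The
Fitting semantics needs one priority, and the well-founded semantics needs
two. With arbitrarily many priorities, evaluating a propositional program is
the same problem as solving a \emph{parity game}.

Calude, Jain, Khoussainov, Li, and Stephan \cite{CJKLS17} showed that parity
games with $n$ vertices and $d$ priorities can be solved in time
$n^{O(\log d)}$. Jurdzi\'nski and Lazi\'c \cite{JL17} obtained the bound
$n^{\log(d/\log n)+O(1)}$, for $d\geq\log n$, by compressing level mappings,
which are called progress measures in that setting. Several other algorithms
followed \cite{Leh18,Par19,LPSW22}. Czerwi\'nski et al.\ \cite{CDFJLP19}
identified \emph{universal trees} as the structure behind the first of these
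algorithms, and proved that such trees have size $n^{\log(d/\log n)-O(1)}$.
Universal trees were later found behind the recursive algorithms as well
\cite{ANP21}. All earlier worst-case bounds known to us have an exponent of
order at least $\log n$ when the number of priorities is unrestricted.

In this paper, we reduce the exponent by an unbounded factor. Theorem
\ref{theo:main} translates a finite propositional program $P$ with $n$ atoms
and $d$ priorities into an ordinary definite program of size
\[
\|P\|\cdot n^{O(\log d/\log\log d)},
\]
within the same bound on time. It follows that parity games can be solved in
deterministic time $n^{O(\log d/\log\log d)}$, and hence always in time
$n^{O(\log n/\log\log n)}$. Whenever $d\geq(\log n)^{1+\varepsilon}$ for a
fixed $\varepsilon>0$, our exponent is smaller than that of universal trees
by a factor of order $\log\log d$. The bound is not polynomial, and the gain
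is purely asymptotic.

The translation describes a dispute about an atom. One player, Refuter,
claims to have a level mapping which shows that the atom is false. His
opponent, Prover, questions him about it, but can put only a few of his
answers on record, and he is free to change the rest of his story. Recording
a priority costs $\log d$ bits. Our starting point is that Prover often does
not need Refuter to keep a number fixed. It is enough that the number crosses
each of a few thresholds only \emph{finitely often}, and she can enforce this
with $O(\log\log d)$ bits. She takes the thresholds from her own level
mapping, which is never recorded. With the bits saved she can divide the range
of levels into about $\sqrt{\log d}$ parts at a time, at a cost for which
the earlier methods halve it.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:levels}
characterizes the semantics of prioritized programs by level mappings. In
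Section \ref{sec:translation} we state the main theorem, define the
translation, and prove that it is small and sound. Completeness, which is the
main part of the argument, is shown in Section \ref{sec:termination}.
Consequences are drawn in Section \ref{sec:games}. We compare our method with
earlier ones in Section \ref{sec:related} and list open questions in Section
\ref{sec:conc}.

\section{Preliminaries and Notation}\label{sec:prelim}

All programs are finite and propositional. A \emph{definite program} $P$ is a
set of clauses $A\gets B_1,\dots,B_k$ with $k\geq 0$. We write $B_P$ for its
set of atoms and $\|P\|$ for the number of occurrences of atoms in it. For
$F\subseteq B_P$, the program $P\cup F$ arises by adding the elements of $F$
as facts. Logarithms are to base $2$, and time is measured on a random access
machine.

A \emph{prioritized program} is a definite program $P$ together with a
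mapping $\pi:B_P\to\{2,\dots,d\}$. Its meaning is given by the \emph{proof
game}. At an atom $A$, Prover (she) chooses a clause with head $A$. Refuter
(he) then chooses an atom from its body, and the play continues there. A
player who cannot move loses. The \emph{dominant priority} of an infinite
play is the greatest priority which occurs infinitely often in it, and Prover
wins the play if this priority is even. We write $M(P)$ for the set of atoms
from which Prover has a winning strategy.

Only the order and the parity of priorities matter. So it is no restriction
that they start at $2$, and for a program with $n$ atoms they can be
renumbered so that $d\leq n+2$.

\begin{bsp}\label{bsp:small}
Let $P$ consist of the clauses
\[
p\gets q,\qquad q\gets p,\qquad r\gets r,p,
\]
with $\pi(p)=4$ and $\pi(q)=\pi(r)=3$. The loop through $p$ and $q$ has
dominant priority $4$, while from $r$ Refuter can stay at $r$ forever. Hence
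$M(P)=\{p,q\}$. If all priorities were odd, then $M(P)$ would be the least
model $\emptyset$.
\end{bsp}

\begin{bsp}\label{bsp:normal}
A normal program becomes definite if we introduce atoms $\bar A$ and $\bar C$
for the failure of each atom $A$ and each clause $C$. Replace every literal
$\lnot A$ by $\bar A$. Add $\bar A\gets\bar C_1,\dots,\bar C_k$, where the
$C_i$ are the clauses with head $A$. Add $\bar C\gets L$ whenever $L$ stands
for the complement of a body literal of $C$. If all atoms get priority $3$,
then the proof game describes the Fitting model. If the barred atoms get
priority $2$ instead, then it describes the well-founded model
\cite{DBS15,MBD20}.
\end{bsp}

The only result about games which we need is their positional determinacy,
due to Emerson and Jutla \cite{EJ91} and to Mostowski \cite{Mos91}. For the
proof game it reads as follows.

\begin{theo}\label{theo:positional}
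Let $P$ be a prioritized program.
\begin{enumerate}
\item[(a)] For each $A\in M(P)$ one can select a clause with head $A$ and
with all body atoms in $M(P)$, so that in the graph of all edges from heads
to body atoms of selected clauses, the greatest priority on every cycle is
even.
\item[(b)] In each clause with head outside $M(P)$ one can select a body atom
outside $M(P)$, so that in the graph of all edges from heads to selected
atoms, the greatest priority on every cycle is odd.
\end{enumerate}
\end{theo}

\section{Level Mappings for Prioritized Programs}\label{sec:levels}

Progress measures are usually written as tuples of numbers \cite{Jur00}. We
use a form which is closer to the level mappings of \cite{HW05}. Each atom
has a single level, and the gaps between consecutive levels carry heights.

Fix an integer $N\geq|B_P|$. The \emph{levels} are $0,\dots,N$. For
$0\leq x<N$, the \emph{gap} $x$ lies between the levels $x$ and $x+1$. So gap
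$x$ is \emph{above} level $u$ if $x\geq u$, and \emph{below} $u$ if $x<u$. A
\emph{height function} $h$ maps gaps to $\{1,\dots,d+1\}$, and all its values
have the same parity. We call $h$ \emph{odd} or \emph{even} accordingly. We
also consider height functions which are defined only on the gaps of an
interval of levels.

We write $h[u,v]=h[v,u]$ for the greatest height of a gap between the levels
$u$ and $v$, with $h[u,u]=0$. For an interval $S=[u,v]$ we also write $h[S]$.
For all levels $u,v,c$ we have
\begin{equation}\label{eq:ultra}
h[u,v]\leq\max\bigl(h[u,c],h[c,v]\bigr).
\end{equation}

\begin{defn}\label{def:legal}
A \emph{step} $(u,p,v)$ consists of two levels $u,v$ and a priority $p$. It
is \emph{legal} for $h$ if one of the following holds.
\begin{enumerate}
\item[(Li)] $p$ has the parity of $h$, and both $v<u$ and $h[u,v]\geq p$.
\item[(Lii)] $p$ has the opposite parity, and $v\leq u$ or $h[u,v]<p$.
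\end{enumerate}
\end{defn}

Thus a legal step of priority $p$ never crosses a gap of height at least $p$
upwards. If all gaps have height $3$, then legality means strict descent for
priority $3$ and weak descent for priority $2$. These are the two conditions
from which the characterizations in \cite{HW05} are built.

\begin{lemma}\label{lem:dominant}
If the steps $(u_t,p_t,u_{t+1})$, $t\in\Nat$, are all legal for $h$, then the
dominant priority of $(p_t)$ does not have the parity of $h$.
\end{lemma}

\begin{proof}
Let $p$ be the dominant priority. From some time on, no gap of height at
least $p$ is crossed upwards, so such gaps are crossed downwards only
finitely often. If $p$ had the parity of $h$, then (Li) would require
infinitely many such crossings.
\end{proof}

\begin{defn}\label{def:conditions}
Let $P$ be a prioritized program, $I\subseteq B_P$, and
$l:I\to\{0,\dots,N\}$. We consider the following conditions on $I$, $l$, and
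a height function $h$.
\begin{enumerate}
\item[(PT)] $h$ is odd, and each $A\in I$ is the head of a clause in which
every body atom $B$ belongs to $I$ and makes $(l(A),\pi(A),l(B))$ legal for
$h$.
\item[(PF)] $h$ is even, and in each clause with head $A\in I$ some body atom
$B$ belongs to $I$ and makes $(l(A),\pi(A),l(B))$ legal for $h$.
\end{enumerate}
\end{defn}

The next theorem restates the known existence of progress measures. We
include the short proof because we rely on this particular form.

\begin{theo}\label{theo:char}
Let $P$ be a prioritized program. Then $M(P)$ is the greatest set $I$ which
satisfies {\rm (PT)} for some $l$ and $h$, and $B_P\setminus M(P)$ is the
greatest set $I$ which satisfies {\rm (PF)} for some $l$ and $h$.
\end{theo}

\begin{proof}
If $I$ satisfies (PT), then Prover can keep every play from $I$ inside $I$
and make all its steps legal. She wins by Lemma \ref{lem:dominant}, so
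$I\subseteq M(P)$. In the same way, a set which satisfies (PF) is disjoint
from $M(P)$.

For existence we prove the following by induction on $D\geq 1$. Consider a
directed graph on $k$ vertices whose edges have priorities $p$ with
$2\leq p\leq D$, and suppose that on no cycle the greatest priority has the
parity of $D$. Then the vertices can be placed on $k$ consecutive levels, and
the gaps between them can be given heights at most $D$ of the parity of $D$,
so that every edge becomes a legal step.

Place the strongly connected components on consecutive intervals, in such a
way that edges between different components lead downwards. Give height $D$
to the gaps between components. This makes all those edges legal. An edge
inside a component lies on a cycle, so its priority is not $D$. If $D\leq 2$,
then there is no such edge, all components are single vertices, and we are
done. Otherwise, remove the edges of priority $D-1$ from each component, and
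arrange the component by the induction hypothesis for $D-2$. The removed
edges cross only gaps of height at most $D-2$, so they are legal by (Lii).

Now apply this to the two graphs of Theorem \ref{theo:positional}, where each
edge gets the priority of its source. Take $D\in\{d,d+1\}$ odd for (a) and
even for (b), and give height $D$ to all unused gaps.
\end{proof}

\begin{bsp}
In Example \ref{bsp:small}, condition (PT) holds for $I=\{p,q\}$ with
$l(p)=0$, $l(q)=1$, and height $3$ for the gap between these levels. The step
from $q$ to $p$ descends across this gap. The step from $p$ to $q$ may climb
back because it has priority $4$.
\end{bsp}

\section{Translation into Definite Programs}\label{sec:translation}

We can now state the main result.

\begin{theo}\label{theo:main}
Let $P$ be a finite propositional prioritized program with $n\geq 2$ atoms
and priorities in $\{2,\dots,d\}$, where $4\leq d\leq n+2$. Then one can
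construct, in deterministic time
\[
\|P\|\cdot n^{O(\log d/\log\log d)},
\]
a definite program $Q$ with the following property. For all $F\subseteq B_P$
and $A\in B_P$, we have $A\in M(P\cup F)$ if and only if $A$ is in the least
model of $Q\cup F$.
\end{theo}

The proof occupies this section and the next. We fix the parameters
\[
b=\lceil\log(d+2)\rceil,\qquad w=\lceil\sqrt b\,\rceil,\qquad
K=\lceil\log n/\log w\rceil,\qquad N=w^K,\qquad J=2K.
\]
So all heights are less than $2^b$, and we have $w\geq 2$ and
$n\leq N<wn$.

A \emph{block} is an interval $X=[iw^k,(i+1)w^k]\subseteq[0,N]$ with
$1\leq k\leq K$. It is divided into $w$ \emph{segments} of length $w^{k-1}$,
whose endpoints are the \emph{pivots} of $X$. Each gap of $X$ lies in exactly
one segment. For $u\in X$, let $u^-$ be the greatest pivot with $u^-\leq u$,
and let $u^+$ be the least pivot with $u\leq u^+$. The block in question will
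always be clear. The \emph{enclosure} of $u$ in $X$ is
\[
\enc_h(X,u)=\min\bigl(h[u^-,u],\,h[u,u^+]\bigr).
\]
It is the least value of $h[u,c]$ over all pivots $c$, and it is positive
exactly if $u$ is not a pivot. In that case $u$ is in the interior of the
segment $[u^-,u^+]$. This segment is then itself a block, and we denote it by
$X(u)$.

A \emph{test} is a pair $(s,m)$, where $0\leq s<b$ and $m$ is one of the
first $2w^2b$ primes. Its \emph{outcome} on a number $a$ is
$\lfloor a/2^s\rfloor\bmod m$.

\begin{defn}\label{def:record}
Let $X$ be a block and $r\in X$. A \emph{record} for $X$ and $r$ consists of
two \emph{thresholds} $\vartheta_1,\vartheta_2\in\{0,\dots,d+1\}$, one test
for each segment of $X$, and answers to the following questions about an
unknown height function $g$ on $X$.
\begin{enumerate}
\item[(Ri)] What are $g[r^-,r]$ and $g[r,r^+]$?
\item[(Rii)] For each segment $S$ and for $i=1,2$, is $g[S]>\vartheta_i$?
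\item[(Riii)] For each segment $S$, what is the outcome of its test on
$g[S]$?
\end{enumerate}
A height function \emph{satisfies} the record if all answers are correct for
it.
\end{defn}

A \emph{state} consists of an atom $A$, a level $r$, and a list of records.
The list is either empty or of the form $R_1,\dots,R_J$, where $R_j$ is a
record for a block $X_j$ and the level $r$. We require that $X_1=[0,N]$ and
that $X_{j+1}$ is either $X_j$ or $X_j(r)$. The state with the empty list is
written $\langle A,r\rangle$.

\begin{defn}\label{def:game}
The \emph{record game} of $P$ is played in rounds. A round which starts in a
state with atom $A$ and level $r$ proceeds as follows.
\begin{enumerate}
\item[(1)] Prover chooses a clause with head $A$. Refuter chooses a body atom
$B$ of this clause and a level $r'$.
\item[(2)] For $j=1,\dots,J$ in turn, three moves are made.
\begin{enumerate}
\item[(2a)] Prover chooses a block $X'_j$. Here $X'_1=[0,N]$, and for $j>1$
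the block $X'_j$ is $X'_{j-1}$ or, if this is defined, $X'_{j-1}(r')$.
\item[(2b)] Cut $X'_j$ at its pivots, at $r'$, and also at $r$ if
$r\in X'_j$. Refuter chooses a \emph{view}, that is, an even height function
$g$ on $X'_j$ which is constant on each of the resulting pieces. If the old
list is not empty and $X'_j=X_j$, then $g$ must satisfy $R_j$, and the step
$(r,\pi(A),r')$ must be legal for $g$.
\item[(2c)] Prover chooses a record $R'_j$ for $X'_j$ and $r'$ which $g$
satisfies. The view $g$ is then discarded.
\end{enumerate}
\item[(3)] The next state consists of $B$, $r'$, and $R'_1,\dots,R'_J$.
\end{enumerate}
A player who cannot move loses, and Refuter wins all infinite plays.
\end{defn}

A \emph{position} of this game consists of the state in which the current
round started, together with the choices made so far in this round, except
for discarded views. In particular, a position contains at most one view.

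The program $Q$ has the atoms of $P$ and one new atom for each position. Its
clauses are the following.
\begin{enumerate}
\item[(Qi)] $\sigma\gets\sigma'$, for each move of Prover from $\sigma$ to
$\sigma'$.
\item[(Qii)] $\sigma\gets\sigma_1,\dots,\sigma_k$, for each position $\sigma$
of Refuter, where $\sigma_1,\dots,\sigma_k$ are all its successors and
$k\geq 0$.
\item[(Qiii)] $\sigma\gets A$, for each state $\sigma$ with atom $A$.
\item[(Qiv)] $A\gets\langle A,0\rangle,\dots,\langle A,N\rangle$, for each
$A\in B_P$.
\end{enumerate}

\begin{lemma}\label{lem:size}
The program $Q$ can be constructed in time
$\|P\|\cdot n^{O(\log d/\log\log d)}$.
\end{lemma}

\begin{proof}
The primes which occur in tests are bounded by a polynomial in $b$. So a test
and its outcome take $O(\log b)$ bits, and a record takes
$O(b+w\log b)=O(b)$ bits. Given the level, the blocks of a list are described
by one bit each. Hence a list takes $O(Kb)$ bits. A view has at most $w+2$
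pieces and takes $O(wb)$ bits.

Apart from an occurrence of an atom in $P$, a position is described by at
most two levels, the old list, a part of the new list, one view, and the
stage of the round. This amounts to $O(\log N+Kb+wb)$ bits. Since
$\log w\geq\frac12\log b$ and $b=O(\log n)$, each of the three terms is
$O(\log n\cdot b/\log b)$. A move is described within the same bound. So all
positions and moves can be enumerated, and checked against Definition
\ref{def:game}, in time $\|P\|\cdot n^{O(b/\log b)}$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $F\subseteq B_P$. No atom of $B_P\setminus M(P\cup F)$ is in the least
model of $Q\cup F$.
\end{lemma}

\begin{proof}
Let $I=B_P\setminus M(P\cup F)$, and note that $I\cap F=\emptyset$. By
Theorem \ref{theo:char}, condition (PF) holds for $I$ with some $l$ and $h$.
Starting from a state $\langle A,l(A)\rangle$ with $A\in I$, let Refuter play
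as follows. He chooses the body atom $B$ provided by (PF) and the level
$r'=l(B)$. In each view he gives to every piece the greatest height which $h$
takes on it.

Such a view $g$ has $g[u,v]=h[u,v]$ for all cut points $u,v$. Both the
questions in a record and the legality of the current step concern only such
values. So every record which Prover chooses is satisfied by $h$, and
Refuter's views always meet the requirements of (2b).

Let $U$ consist of the atoms in $I$ and all positions which can be reached in
this way. Every clause of $Q\cup F$ with head in $U$ has a body atom in $U$.
Hence the complement of $U$ is a model of $Q\cup F$, and it contains the
least model.
\end{proof}

\section{Termination of the Record Game}\label{sec:termination}

It remains to show that Prover can end the record game whenever she wins the
proof game. If Refuter had to take all his views from one height function,
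then this would follow from Lemma \ref{lem:dominant}. But he may change his
heights from round to round, as long as he respects the records. We prepare
the proof by three lemmas. The first explains what tests achieve.

\begin{lemma}\label{lem:tests}
Let $\Theta$ be a non-empty set of at most $w$ odd numbers in $[0,2^b)$. Then
to each even number in $[0,2^b)$ one can assign a test so that the following
holds. Let $a_0,a_1,\dots$ be such even numbers, and suppose that for each $t$
the test assigned to $a_t$ has the same outcome on $a_{t+1}$ as on $a_t$.
Then, for every $\theta\in\Theta$, the truth value of $a_t>\theta$ is
eventually constant.
\end{lemma}

\begin{proof}
Put $\Theta_s=\{\lfloor\theta/2^s\rfloor\mid\theta\in\Theta\}$. For an even
number $a$, let $s(a)$ be the greatest $s$ with
$\lfloor a/2^s\rfloor\notin\Theta_s$. It exists and is less than $b$, because
$a\notin\Theta_0$ and $\Theta_s=\{0\}$ for $s\geq b$. For $s=s(a)$, the
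number $\lfloor a/2^s\rfloor$ belongs to
\[
C_s=\{2u,\,2u+1\mid u\in\Theta_{s+1}\}.
\]
This set has fewer than $2w^2$ positive differences, and each of them has
fewer than $b$ prime factors. So one of the first $2w^2b$ primes, say $m$,
divides none of them. We assign the test $(s,m)$ to $a$.

Suppose that this test has the same outcome on $a'$ as on $a$, and that
$s(a')\leq s$. Then $\lfloor a'/2^{s+1}\rfloor\in\Theta_{s+1}$, and so
$\lfloor a'/2^s\rfloor\in C_s$. By the choice of $m$ we obtain
$\lfloor a'/2^s\rfloor=\lfloor a/2^s\rfloor$, and in particular $s(a')=s$.

It follows that $s(a_t)$ never decreases, so it eventually has a constant
value $s$. From then on $\lfloor a_t/2^s\rfloor$ is constant. As this number
differs from $\lfloor\theta/2^s\rfloor$, it determines whether $a_t>\theta$.
\end{proof}

\begin{bsp}
Let $b=4$ and $\Theta=\{11\}$. For $a_0=12$ we may use the test $(2,2)$,
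which records that $\lfloor a_0/4\rfloor$ is odd. This does not prevent the
change to $a_1=6$, which crosses $11$. The test for $6$ is $(3,2)$. It
records that $\lfloor a_1/8\rfloor$ is even, and no further crossing is
possible.
\end{bsp}

Next we combine the levels of the two players into a quantity which cannot
increase. Let $h$ be an odd height function, let $c$ be a level, and let $g$
be an even height function on a block $X$. For a level $y$ and for $r\in X$,
put $\tau=h[y,c]$. The \emph{barrier} of $(y,r)$ under $g$ is defined as
follows.
\begin{enumerate}
\item[(Bi)] If $y\geq c$, it is the least gap $x\geq r$ of $X$ with
$g(x)>\tau$, or $+\infty$ if there is none.
\item[(Bii)] If $y<c$, it is the greatest gap $x<r$ of $X$ with $g(x)>\tau$,
or $-\infty$ if there is none.
\end{enumerate}

\begin{lemma}\label{lem:barrier}
Let $(y,p,y')$ be legal for $h$, and let $(r,p,r')$ be legal for $g$, where
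$r,r'\in X$. Let $x$ and $x'$ be the barriers of $(y,r)$ and $(y',r')$ under
$g$. Then $x'\leq x$. If moreover $p$ is even and $p>h[y,c]$, then there is a
gap $z$ with $r'\leq z<r$, $g(z)\geq p$, and $x'\leq z\leq x$.
\end{lemma}

\begin{proof}
Write $\tau=h[y,c]$ and $\tau'=h[y',c]$.

(Case i) Let $p$ be odd. Then $y'<y$, and
$p\leq h[y,y']\leq\max(\tau,\tau')$ by (\ref{eq:ultra}). The step from $r$ to
$r'$ crosses no gap of height at least $p$ upwards. We may assume that
$x\neq+\infty$ and $x'\neq-\infty$.

(Subcase i.a) Suppose that $y\geq c$ and $p\leq\tau$. The gap $x$ is above
$r$ and has height greater than $p$, so it is also above $r'$. If $y'<c$,
then $x'<r'\leq x$. If $y'\geq c$, then $\tau'\leq\tau<g(x)$, and (Bi) gives
$x'\leq x$.

(Subcase i.b) Suppose that $y<c$ or $p>\tau$. Then $y'<c$ and
$\tau'\geq\max(p,\tau)$. Indeed, if $y<c$, then $\tau'=\max(h[y',y],\tau)$.
If $y\geq c$ and $p>\tau$, then $\tau'\geq p>\tau$, which excludes
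$c\leq y'<y$. Now the gap $x'$ is below $r'$ and has height greater than $p$,
so it is also below $r$. If $y\geq c$, then $x'<r\leq x$. If $y<c$, then
$g(x')>\tau$, and (Bii) gives $x'\leq x$.

(Case ii) Let $p$ be even. Then there is a gap $z$ with $r'\leq z<r$ and
$g(z)\geq p$. Furthermore, $y'\leq y$ or $h[y,y']<p$. With (\ref{eq:ultra})
this shows that
\begin{equation}\label{eq:above}
y'\geq c\quad\text{implies}\quad\tau'\leq\max(\tau,p-1).
\end{equation}

(Subcase ii.a) Suppose that $p>\tau$. Then $g(z)>\tau$ and $z<r$, so
$z\leq x$ under both (Bi) and (Bii). If $y'<c$, then $x'<r'\leq z$. If
$y'\geq c$, then $\tau'<p\leq g(z)$ by (\ref{eq:above}), and again
$x'\leq z$. This also proves the second assertion.

(Subcase ii.b) Suppose that $p\leq\tau$. We may again assume that
$x\neq+\infty$ and $x'\neq-\infty$. If $y\geq c$ and $y'<c$, then
$x'<r'<r\leq x$. If $y\geq c$ and $y'\geq c$, then $\tau'\leq\tau<g(x)$ by
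(\ref{eq:above}), and $x>r'$, so $x'\leq x$. Finally let $y<c$. Some gap
between $y$ and $c$ has $h$-height $\tau\geq p$. It is not crossed upwards,
so $y'<c$ and $\tau'\geq\tau$. Then $x'<r'<r$ and $g(x')>\tau$, so
$x'\leq x$.
\end{proof}

The third lemma is the core of the argument. It says that, even with changing
heights, one of the two players is eventually confined to a single segment.

\begin{lemma}\label{lem:confine}
Let $X$ and $Y$ be blocks, and let $h$ be an odd height function. For
$t\in\Nat$, let $p_t$ be a priority, let $y_t\in Y$ and $r_t\in X$, and let
$g_t$ be an even height function on $X$. Suppose that the following hold for
all sufficiently large $t$.
\begin{enumerate}
\item[\rm (Ci)] The step $(y_t,p_t,y_{t+1})$ is legal for $h$, and the step
$(r_t,p_t,r_{t+1})$ is legal for $g_t$.
\item[\rm (Cii)] $g_{t-1}[r_t^-,r_t]=g_t[r_t^-,r_t]$ and
$g_{t-1}[r_t,r_t^+]=g_t[r_t,r_t^+]$.
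\item[\rm (Ciii)] For each segment $S$ of $X$ and each pivot $c$ of $Y$, we
have $g_{t-1}[S]>h[y_t,c]$ if and only if $g_t[S]>h[y_t,c]$.
\end{enumerate}
Put $\alpha_t=\enc_{g_t}(X,r_t)$ and $\beta_t=\enc_h(Y,y_t)$. Then one of the
following holds.
\begin{enumerate}
\item[\rm (a)] From some time on, $\alpha_t>\beta_t$ and $X(r_t)$ is
constant.
\item[\rm (b)] From some time on, $\alpha_t<\beta_t$ and $Y(y_t)$ is
constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We discard initial parts of the sequences whenever convenient. The dominant
priority $e$ of $(p_t)$ is even by Lemma \ref{lem:dominant}, and we may
assume $p_t\leq e$ for all $t$. The sequence $(y_t)$ then never crosses a gap
of $h$-height at least $e$ upwards, so it crosses each such gap at most once.
Hence we may assume $h[y_t,y_{t+1}]<e$ for all $t$. By (\ref{eq:ultra}), for
each pivot $c$ of $Y$ the value $h[y_t,c]$ is then either always less than
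$e$, or constant and greater than $e$.

For a segment $S$ of $X$, a height function $g$, and a level $r\in X$, let
$\lo$ be the greatest height of a gap of $S$ below $r$, and let $\up$ be the
greatest height of a gap of $S$ above $r$. An empty maximum is $0$. We follow
these two numbers along the sequence
\[
\dots,\ (g_{t-1},r_t),\ (g_t,r_t),\ (g_t,r_{t+1}),\ \dots
\]
Its transitions are alternately \emph{changes} of the height function and
\emph{steps} of the level. We note the following about changes.
\begin{enumerate}
\item[($*$)] If $r_t$ is in the interior of $S$, then the change from
$g_{t-1}$ to $g_t$ preserves $\lo$ and $\up$, by (Cii). Otherwise, the same
one of the two numbers is $0$ before and after the change, and the other
passes from $g_{t-1}[S]>0$ to $g_t[S]>0$.
\end{enumerate}

(Case i) Suppose that $h[y_t,c]>e$ for all pivots $c$ of $Y$. Then $(y_t)$
never meets or passes a pivot, so $Y(y_t)$ is constant. Moreover, $\beta_t$
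has a constant odd value $\tau>e$, which equals $h[y_t,c]$ for some pivot
$c$.

Consider any segment $S$ of $X$. By ($*$) and (Ciii), changes preserve the
truth values of $\lo>\tau$ and of $\up>\tau$. No step crosses a gap of height
greater than $\tau$ upwards. So steps preserve the property $\lo\leq\tau$ and
the property $\up>\tau$. Hence both truth values are eventually constant, for
every $S$.

Now $\alpha_t>\tau$ holds exactly if some segment $S$ has both $\lo>\tau$ and
$\up>\tau$, and then $S=X(r_t)$. If this is eventually the case, we obtain
(a). Otherwise eventually $\alpha_t\leq\tau$. The inequality is strict
because $\alpha_t$ is even, and we obtain (b).

(Case ii) Suppose that some pivot $c$ of $Y$ has $\tau_t=h[y_t,c]<e$ for all
$t$. We use barriers with respect to this $c$. Number the segments of $X$
upwards from $1$ to $w$. The \emph{index} of a barrier is the number of the
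segment which contains it, where $-\infty$ has index $0$ and $+\infty$ has
index $w+1$.

The barrier of $(y_t,r_t)$ has the same index under $g_{t-1}$ as under $g_t$.
To see this, divide $X$ into $[r_t^-,r_t]$, $[r_t,r_t^+]$, and whole
segments. The index is determined by which of these parts contain a gap of
height greater than $\tau_t$. By (Cii) and (Ciii), these parts are the same
for both height functions. By Lemma \ref{lem:barrier}, the index under $g_t$
does not increase from $(y_t,r_t)$ to $(y_{t+1},r_{t+1})$. So we may assume
that the index is constant.

There are infinitely many $t$ with $p_t=e$, and the second assertion of Lemma
\ref{lem:barrier} applies to each of them. It provides a gap which lies
between two barriers of the same index. So the constant index is that of an
actual segment $S$, and we have the following.
\begin{enumerate}
\item[(1)] If $p_t=e$, then the step from $r_t$ to $r_{t+1}$ crosses
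downwards a gap of $S$ of height at least $e$. Thus $\lo\geq e$ before this
step, and $\up\geq e$ after it.
\end{enumerate}
Next suppose that $r_{t+1}>r_t$. Then $p_t$ is odd, so
$p_t\leq h[y_t,y_{t+1}]\leq\max(\tau_t,\tau_{t+1})$. The barriers of
$(y_t,r_t)$ and $(y_{t+1},r_{t+1})$ under $g_t$ both lie in $S$, and
therefore $\max(\tau_t,\tau_{t+1})<g_t[S]$. The gaps crossed by the step have
height less than $p_t$. This gives the following.
\begin{enumerate}
\item[(2)] The step from $r_t$ to $r_{t+1}$ crosses upwards neither a gap of
height $g_t[S]$ nor a gap of height at least $e$.
\end{enumerate}

From now on, $\lo$ and $\up$ refer to this segment $S$. The property
$\lo<\up$ says that all highest gaps of $S$ are above the current level.
Steps preserve it by (2), and changes preserve it by ($*$). So we may assume
that it holds always or never.

(Subcase ii.a) Suppose that always $\lo<\up$. If the level is not in the
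interior of $S$, then $\lo=0$. So changes preserve the value of $\lo$, by
($*$). Steps preserve the property $\lo<e$, by (2). By (1), this property
fails infinitely often, so it never holds. Hence always $\up>\lo\geq e$.

(Subcase ii.b) Suppose that always $\lo\geq\up$. If the level is not in the
interior of $S$, then $\up=0$. So changes preserve the value of $\up$, by
($*$). Steps preserve the property $\up\geq e$, by (2), and by (1) this
property holds at some time. Hence eventually $\lo\geq\up\geq e$.

In both subcases, eventually $X(r_t)=S$ and
$\alpha_t\geq e>\tau_t\geq\beta_t$. This is (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
By Lemmas \ref{lem:size} and \ref{lem:sound}, it remains to show that every
$A\in M(P\cup F)$ is in the least model of $Q\cup F$. By Theorem
\ref{theo:char}, the program $P\cup F$ satisfies (PT) for $I=M(P\cup F)$ with
some $l$ and $h$. We (1) describe a strategy for Prover from an arbitrary
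state $\langle A,r\rangle$ with $A\in I$, (2) show that all plays which
follow it are finite, and (3) conclude.

(1) At the start of a round, Prover stops if the current atom belongs to $F$.
Otherwise she chooses the clause provided by (PT), which is a clause of $P$.
Let Refuter choose $B$ and $r'$. Then $B\in I$, and we put $y'=l(B)$.

Prover now computes \emph{frames} $(X'_j,Y'_j)$, which are pairs of blocks
with $r'\in X'_j$ and $y'\in Y'_j$. The first frame is $([0,N],[0,N])$. Given
the $j$-th frame $(X,Y)$, she chooses $X$ in move (2a) and receives a view
$g$. In move (2c) she chooses the record satisfied by $g$ which has the
following thresholds and tests.
\begin{itemize}
\item The thresholds are $h[(y')^-,y']$ and $h[y',(y')^+]$, where the pivots
are those of $Y$.
\item The test for a segment $S$ of $X$ is the one which Lemma
\ref{lem:tests} assigns to $g[S]$ for the set
\[
\Theta(Y)=\{h[S']\mid S'\text{ is a segment of }Y\}.
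\]
\end{itemize}
The next frame is
\[
\begin{array}{ll}
(X(r'),\,Y) &\text{if }\enc_g(X,r')>\enc_h(Y,y'),\\
(X,\,Y(y')) &\text{if }\enc_g(X,r')<\enc_h(Y,y'),\\
(X,\,Y)     &\text{otherwise.}
\end{array}
\]
This is well defined, since a level of positive enclosure is not a pivot.
The rule yields $J+1$ frames, of which the first $J$ are used in the round.

(2) Suppose that some play which follows this strategy is infinite. Let round
$t$ start with atom $A_t$ and level $r_t$, and put $p_t=\pi(A_t)$ and
$y_t=l(A_t)$. All steps $(y_t,p_t,y_{t+1})$ are legal for $h$. We prove the
following claim for $1\leq j\leq J$.

\begin{quote}
If the $j$-th frame is eventually constant, then so is the $(j+1)$-th, and it
arises from the $j$-th by replacing one of the two blocks by one of its
segments.
\end{quote}

Let the $j$-th frame be $(X,Y)$ in all sufficiently late rounds, and let
$g_t$ be the $j$-th view of round $t$. For large $t$ we have $r_t\in X$ and
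$y_t\in Y$. Since the $j$-th block is the same in rounds $t-1$ and $t$, the
requirements of (2b) apply. So $(r_t,p_t,r_{t+1})$ is legal for $g_t$, which
gives (Ci). Also, $g_{t-1}$ and $g_t$ both satisfy the $j$-th record chosen
in round $t-1$, which is a record for $X$ and $r_t$. By (Ri), this gives
(Cii).

For (Ciii), let $S$ be a segment of $X$ and let $c$ be a pivot of $Y$. The
interval between $y_t$ and $c$ consists of $[y_t^-,y_t]$ or $[y_t,y_t^+]$,
together with whole segments of $Y$. So $h[y_t,c]$ is one of the two
thresholds of that record, or it belongs to $\Theta(Y)$. In the first case,
$g_{t-1}[S]$ and $g_t[S]$ compare with it in the same way, by (Rii). For the
second case, (Riii) shows that a tail of the sequence $(g_t[S])$ satisfies
the hypothesis of Lemma \ref{lem:tests} for the fixed set $\Theta(Y)$. So its
comparisons with all members of $\Theta(Y)$ are eventually constant. Thus
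(Ciii) holds for all large $t$.

Lemma \ref{lem:confine} therefore applies. In round $t$, Prover compares
$\enc_{g_t}(X,r_{t+1})$ with $\beta_{t+1}$, and the former equals
$\alpha_{t+1}$ by (Cii). So each of the alternatives (a) and (b) yields the
claim.

The first frame is constant. By induction, the claim gives $J=2K$ successive
replacements of a block by a segment which is again a block. But each of the
two blocks can be replaced at most $K-1$ times. This contradiction shows that
all plays are finite.

(3) The plays from $\langle A,r\rangle$ which follow the strategy form a
finitely branching tree without infinite branches, hence a finite tree. Each
leaf is a position in which Refuter cannot move, or a state whose atom is in
$F$. So it is in the least model of $Q\cup F$, by (Qii) or (Qiii). By (Qi)
and (Qii), the same then holds for all positions of the tree, and in
particular for $\langle A,r\rangle$. Since $r$ was arbitrary, (Qiv) puts $A$
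into the least model.
\end{proof}

\section{Parity Games and Monotone Circuits}\label{sec:games}

A parity game is a finite directed graph in which every vertex has a
priority and belongs to one of two players, Even and Odd. The owner of the
current vertex chooses a successor, and Even wins an infinite play if its
dominant priority is even. To solve the game means to determine the winner
from every vertex.

\begin{kor}\label{kor:parity}
Parity games with $n\geq 4$ vertices and at most $d$ distinct priorities,
$d\geq 4$, can be solved in deterministic time $n^{O(\log d/\log\log d)}$. In
particular, all parity games with $n\geq 4$ vertices can be solved in
deterministic time $n^{O(\log n/\log\log n)}$.
\end{kor}

\begin{proof}
Take the vertices as atoms. For a vertex $v$ of Even, take a clause
$v\gets u$ for each successor $u$. For a vertex $v$ of Odd, take one clause
with head $v$ whose body consists of all successors. Renumber the priorities
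so that they lie in $\{2,\dots,\min(d,n)+2\}$. The resulting program $P$ has
size $O(n^2)$, and $M(P)$ is the set of vertices from which Even wins. Apply
Theorem \ref{theo:main} with $F=\emptyset$, and compute the least model of
$Q$, which takes time polynomial in $\|Q\|$.
\end{proof}

The translation does not depend on $F$, and it introduces no negation. So it
also gives an upper bound for monotone computation.

\begin{kor}\label{kor:circuits}
Let $P$ be as in Theorem \ref{theo:main}, and let $A\in B_P$. The Boolean
function which maps $F\subseteq B_P$ to the truth value of $A\in M(P\cup F)$
has a monotone circuit, with constants, of size
$\|P\|^2\cdot n^{O(\log d/\log\log d)}$.
\end{kor}

\begin{proof}
One application of the immediate consequence operator of $Q\cup F$ is
computed by a monotone circuit of size $O(\|Q\|)$. The least model is reached
after at most $|B_Q|$ applications.
\end{proof}

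\section{Related Work}\label{sec:related}

The format of Theorem \ref{theo:char} is that of Hitzler and Wendt
\cite{HW05}, which in turn is close to Fages' characterization of stable
models \cite{Fag94}. Hitzler \cite{Hit05} studied the dual of the
well-founded conditions, with weak descent for truth. Hou, De Cat, and
Denecker \cite{HDD10} use level mappings to translate nested fixpoint
definitions into difference logic. There the levels have to be found by a
solver, whereas our target is a definite program. The content of Theorem
\ref{theo:char} belongs to the theory of signatures and progress measures
\cite{EJ91,Jur00}. A line with heights is the sequence of leaves of an
ordered tree, where each gap is labelled by the level at which its two
neighbours branch.

The closest algorithm is that of Jurdzi\'nski and Lazi\'c \cite{JL17}. They
locate a leaf by halving the tree $\log n$ times, and store one priority for
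each halving. Our pivots and enclosures are a $w$-ary version of this idea.
The idea of limiting the sizes of the witnesses of both players, and
shrinking one of them at a time, comes from the recursive algorithms of Parys
\cite{Par19} and of Lehtinen, Parys, Schewe, and Wojtczak \cite{LPSW22}. A
$w$-ary division alone gains nothing, because it involves $w$ priorities. The
gain comes from Lemmas \ref{lem:tests} and \ref{lem:confine}, which show that
only four numbers per record have to be stored in full.

The lower bound of Czerwi\'nski et al.\ \cite{CDFJLP19} concerns
nondeterministic safety automata which accept all plays arising from one
player's positional winning strategies on $n$ vertices, and reject all plays
won by the other player. The record game differs from such an automaton in
two respects. Both players make choices about the stored information.
Moreover, Prover's strategy uses a level mapping of her own with few levels,
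so it is not required to deal with every sequence of priorities which is
winning for her. Alternating automata have been connected with universal
trees by Daviaud, Jurdzi\'nski, and Lehtinen \cite{DJL19}, whose construction
has the size of such a tree.

The ingredients of Lemma \ref{lem:tests} are classical. Residues modulo small
primes are the fingerprints of Karp and Rabin \cite{KR87}, and the comparison
of two numbers by their first differing bit is a decision list in the sense
of Rivest \cite{Riv87}. In our setting nothing is random or secret. Refuter
sees each test and can produce collisions, but only finitely many of them
matter. Games in which a player may revise every answer that is not on record
are familiar from proof complexity \cite{Pud00}. Finally, definite programs
are essentially cyclic monotone circuits, for which we refer to Cavalar and
Oliveira \cite{CO25}.

\section{Conclusions and Further Work}\label{sec:conc}

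For finite propositional programs, we have reduced arbitrary nestings of
strict and weak descent to strict descent alone, at the cost of a factor
$n^{O(\log d/\log\log d)}$. So the size of universal trees is not a lower
bound for this translation, nor for solving parity games, nor for monotone
circuits which evaluate nested fixed points. Both halves of Theorem
\ref{theo:char} were needed. The level mapping for falsity gives soundness,
and the level mapping for truth tells Prover which questions to ask.

We have made no attempt to optimize the constant in the exponent. The
algorithm of Corollary \ref{kor:parity} stores the whole program $Q$, and we
do not propose it for practical use. For a bounded number of priorities, and
thus for the well-founded semantics itself, it does not improve on the usual
methods.

Several questions remain. A record takes $O(\log d+w\log\log d)$ bits and
reduces the range of levels by a factor $w$. If the second term could be made
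polynomial in $\log w$ and $\log\log d$, then much larger blocks would become
affordable, and one could hope for an exponent $(\log d)^{1-\varepsilon}$. In
the other direction, we do not know a superpolynomial lower bound for
translations with the property stated in Theorem \ref{theo:main}. It would
also be interesting to obtain our running time in polynomial space, and to
see whether the method applies to the translation of alternating parity
automata into weak ones.

\end{document}
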